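# A Worst-Case Depth Hierarchy for Networks on Arbitrary Frozen Features

Claude

*Autonomous unpublished manuscript*

**Abstract**

Abernethy, Kulesza, and Telgarsky separated deep from flat networks using points with alternating labels, and remarked that unsupervised pre-training fails on this problem. This note asks whether any depth separation survives when the flatter network may read an arbitrary feature map, frozen before the labels are known. Theirs does not: one feature makes it linearly separable. The main result is a separation which does, and which holds between every two adjacent depths. For $k\ge2$ and $1\le l\le k$, there are a ReLU network with $l+1$ layers and width $k^{O(l)}$, and a finite but enormous grid, with the following property. Given any $2^k$ real features of the grid points, some translate of the network labels the grid in a way that no $l$-layer network of width $2^k$ can reproduce from those features. On a sample from the grid, chosen after the features, every such network has error at least $1/2-2^{-k}$. Neither the weights nor the complexity of the features are restricted.

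## 1 Overview

The notation follows Abernethy, Kulesza, and Telgarsky [1]. A node applies a function $\sigma:\mathbb R\to\mathbb R$ to an affine combination of its inputs, and $\mathcal N(\sigma;m,l)$ contains the networks with $l$ layers of at most $m$ nodes, the last layer being a single output node. Here a node may read the network's input and all earlier layers. Call $\sigma$ *$t$-sawtooth* if it is piecewise affine with at most $t$ pieces, continuous or not; the ReLU $\sigma_{\rm R}(z)=\max\{0,z\}$ has two. A function $f$ classifies by $\tilde f(x):=\mathbb 1[f(x)\ge1/2]$, and $\mathcal R_{\rm z}(f)$ is the fraction of a labeled sample on which $\tilde f$ is wrong.

The hard problem of [1] is the *$k$-ap*, an arithmetic progression of $2^k+1$ points with alternating labels. That paper motivates its supervised algorithm by observing that unsupervised pre-training sees only a uniform grid. The observation suggests a much stronger kind of lower bound. Let pre-training inspect a grid $X$ and return any map $\Phi:X\to\mathbb R^D$ whatsoever, for instance a network of unlimited size and precision. Then freeze $\Phi$, reveal the labeled data, and fit a network $g$, the *head*, on top of it. Must the head still be deep?

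**Theorem 1.1 (Representation result).** *There is an absolute constant $C$ such that, for all integers $k\ge2$ and $1\le l\le k$, there exist a dimension $d\le k^{Cl}$, a network $f\in\mathcal N(\sigma_{\rm R};k^{Cl},l+1)$ on $\mathbb R^d$, and a finite grid $X=\{-G,\dots,G\}^d$ with the following property.*

*For every $\Phi:X\to\mathbb R^{2^k}$ there are a shift $\theta\in X$ and $n\le2^{Ck}$ points $x_i\in X$, repetitions allowed, such that with the labels $y_i:=\tilde f(x_i-\theta)$, every $2^k$-sawtooth $\sigma$ satisfies*
$$\min_{g\in\mathcal N(\sigma;2^k,l)}\mathcal R_{\rm z}(g\circ\Phi)\ \ge\ \frac12-2^{-k}.$$
*In particular, no such head classifies all of $X$ according to $x\mapsto\tilde f(x-\theta)$.*

For fixed $l$, then, a polynomial-size network attains zero error on raw inputs by adjusting only its first-layer biases. With one layer fewer, exponentially many nodes and exponentially many arbitrary features barely improve on guessing.

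Two lines of earlier work are closest. The first concerns raw inputs. Following [1, 2, 3], Safran [4] proved an exponential separation between all adjacent depths for squared error. These results fix a single target function, so they say nothing once $\Phi$ is arbitrary, since $\Phi$ may output the target. The second line allows arbitrary features but only a linear head. It includes the sign-rank bounds of Forster [5] and Ben-David, Eiron, and Simon [6], and their approximate versions [7], and it corresponds to $l=1$. To my knowledge, no exponential separation against arbitrary real features and unrestricted weights was known for any $l\ge2$.

The generality has costs. The width of the deep network in [4] does not grow with $l$, whereas here it does. The size of the grid comes from Ramsey's theorem and compactness, and no explicit bound is given. As in [4], the large range of scales places the result outside the regime where it would imply threshold circuit lower bounds [8]. Lastly, the theorem concerns frozen features, and does not address fine-tuning all of the pre-trained layers.

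A companion result shows why a new hard problem is needed, and why the sample is chosen after $\Phi$.

**Theorem 1.2 (Informal power of frozen features).** *One scalar feature makes every alternately labeled arithmetic progression of nonnegative integers linearly separable. Moreover, if the input distribution is known when the features are chosen, and error $\epsilon$ is allowed, then $d+O(m^2/\epsilon)$ features save one layer for all translates of a given width-$m$ ReLU network on $\mathbb R^d$.*

Section 2 gives the construction behind Theorem 1.1, and Section 3 states Theorem 1.2 precisely. The proofs are in the appendices.

## 2 Representation results

Counting affine pieces is useless here, because $\Phi$ may have any number of them. Rank takes its place. Once the active pieces of all earlier nodes are fixed, the input to a node is affine in $\Phi(x)$, with coefficients depending on $\theta$. As a matrix indexed by $(x,\theta)$, it has rank at most $2^k+1$. A head with $l$ layers therefore makes $l$ rounds of queries to the signs of low-rank matrices.

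The construction takes $x=Au$ and $\theta=Av$, where $A$ is linear and $u,v$ are very long integer vectors indexed by a set $I$. The label is determined by the *pattern* $\operatorname{sign}(u-v)\in\{-,0,+\}^I$. The first step is to understand what one query can learn about this pattern.

The *support* of a pattern is its set of nonzero positions. Given $B\subseteq S\subseteq I$ and $\tau\in\{\pm\}^B$, the *cell* $(S,B,\tau)$ consists of the patterns which have support contained in $S$ and agree with $\tau$ on $B$. Call $B$ its *fixed set*. A function $\psi:\{-,0,+\}^I\to\{0,1\}$ is *$R$-simple* if, for every $S\subseteq I$, there are at most $R$ cells $(S,B,\tau)$ such that

- $\psi$ is constant on each of them, and
- every pattern with support exactly $S$ lies in exactly one of them.

**Lemma 2.1.** *For every finite $I$ and all positive integers $R,L$, there is an $N$ as follows. Let $q_1,\dots,q_L$ be real matrices indexed by $[N]^I\times[N]^I$, with rank at most $R$ and no zero entries. Then there are sets $H_i\subseteq[N]$ with $|H_i|\ge2$, and $R$-simple functions $\psi_1,\dots,\psi_L$, such that*
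$$\mathbb 1[q_a(u,v)>0]=\psi_a(\operatorname{sign}(u-v))\qquad\text{for all }a\in[L]\text{ and }u,v\in\textstyle\prod_{i\in I}H_i.$$

On random signs, an $R$-simple query is usually settled by about $\log R$ positions. The hard problem exploits this by hiding a smaller instance among many blocks of random noise, which settle the queries. The map $A$ sends the noise into a subspace which one ReLU layer can cancel, and a *pointer* tells that layer how to do so.

### 2.1 The hard problem

Fix a positive integer $r$, and set
$$s:=4r(2r+1),\qquad p:=sr^2+1,\qquad h:=r(r+3),$$
$$J:=\{\pm1\}^p,\qquad P:=[p]\times\{0,\dots,p^2-1\}\times[h].$$
A *piece* is a random subset of $J$, obtained by drawing $j^0\in J$ and $\pi:[p]\to[r^2]$ uniformly and independently, and collecting the points
$$j(\zeta):=\big(j^0_a\,\zeta_{\pi(a)}\big)_{a\in[p]},\qquad \zeta\in\{\pm1\}^{r^2}.$$
A piece spans at most $r^2$ dimensions. Thus $s$ pieces span a proper subspace of $\mathbb R^p$, which contains at most half of $J$.

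Let $I_0$ be a single position, and let $I_\lambda:=P\sqcup(J\times I_{\lambda-1})$. The positions in $P$ form the pointer, and $\{j\}\times I_{\lambda-1}$ is *block $j$*. Define distributions $\mathcal D_\lambda$ on labeled patterns $(\omega,y)$ over $I_\lambda$ as follows. The distribution $\mathcal D_0$ is uniform on $\{(+,1),(-,0)\}$. For $\lambda\ge1$:

1. Draw $s$ independent pieces, and let $Y$ be their union. Draw $j^*$ uniformly from $J\setminus\operatorname{span}(Y)$.
2. By a fixed rule, choose $e\in\mathbb Z^p$ with $e\perp Y$, $\langle e,j^*\rangle\ge1$, and $\|e\|_\infty<2^{p^2}$. Write $e_a=\sum_{b<p^2}2^be_{ab}$ with $e_{ab}\in\{-1,0,1\}$.
3. Independently for each $(a,b)$, fill the $h$ pointer positions $(a,b,\cdot)$ with a uniformly random string of signs whose sum is $2e_{ab}$. (Note that $h$ is even.)
4. Fill the blocks $j\in Y$ with independent uniform signs.
5. Independently draw $(\eta,y)\sim\mathcal D_{\lambda-1}$. Put $\eta$ in block $j^*$, and zeros in the remaining blocks. The label is $y$.

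To see that $e$ exists, take a basis of $\operatorname{span}(Y)$ from $Y$, add $j^*$, and complete these with standard basis vectors to the rows of an invertible matrix. Up to sign, a column of its adjugate works, its entries being at most $(p-1)!$ in absolute value.

A *$(\lambda,M,R)$-protocol* examines a pattern in $\lambda$ rounds and then outputs a bit. In each round it evaluates at most $M$ functions, all $R$-simple, chosen according to the answers from earlier rounds.

**Lemma 2.2.** *Every $(\lambda,M,R)$-protocol predicts the label under $\mathcal D_\lambda$ with probability at most $\frac12+51\lambda MrR^22^{-r}$.*

### 2.2 The deep network

Let $d_0:=1$ and $d_\lambda:=|P|+pd_{\lambda-1}$. Write an element of $\mathbb R^{d_\lambda}$ as $(\alpha,Z_1,\dots,Z_p)$, with $\alpha\in\mathbb R^P$ and $Z_a\in\mathbb R^{d_{\lambda-1}}$. The role of the mirror map of [1] is played by
$$T_\lambda(\alpha,Z_1,\dots,Z_p):=\sum_{(a,b,c)\in P}2^b\Big(\big|\alpha_{abc}\mathbf 1+Z_a\big|-|\alpha_{abc}|\mathbf 1\Big)\in\mathbb R^{d_{\lambda-1}},$$
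where absolute values act coordinatewise. Set $F_0(z):=z$, $F_\lambda:=F_{\lambda-1}\circ T_\lambda$, and $f:=\sigma_{\rm R}\circ F_l$.

**Lemma 2.3.** *The function $f$ lies in $\mathcal N(\sigma_{\rm R};(2r)^{O(l)},l+1)$, and $d_l=(2r)^{O(l)}$. For every $N$ there is a linear map $A:\mathbb Z^{I_l}\to\mathbb Z^{d_l}$ such that $\tilde f(Az)=y$ whenever $z\in\{-N,\dots,N\}^{I_l}$ and $(\operatorname{sign}z,y)$ has positive probability under $\mathcal D_l$.*

## 3 Feature constructions

The first part of Theorem 1.2 reverses binary digits. This is the classical way of ordering integers without monotone three-term progressions [9].

**Lemma 3.1.** *There is a map $\Phi:\mathbb Z_{\ge0}\to[0,1]$ such that every finite arithmetic progression in $\mathbb Z_{\ge0}$ with alternating labels admits $g\in\mathcal N(\sigma_{\rm R};1,1)$ with $\mathcal R_{\rm z}(g\circ\Phi)=0$.*

Consequently the $k$-ap cannot prove Theorem 1.1, even when its offset and spacing are hidden from pre-training. The second part tabulates the first layer between quantiles.

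**Lemma 3.2.** *Let $f\in\mathcal N(\sigma_{\rm R};m,l+1)$ be a network on $\mathbb R^d$ with $l\ge1$, let $\mu$ be a distribution on $\mathbb R^d$, and let $0<\epsilon<1$. There is a map $\Phi$ with $d+O(m^2/\epsilon)$ coordinates such that every $\theta$ admits $g\in\mathcal N(\sigma_{\rm R};m,l)$ with $\Pr_{x\sim\mu}[g(\Phi(x))\ne f(x-\theta)]\le\epsilon$.*

For fixed $l$ and large $k$, the sample in Theorem 1.1 therefore cannot be fixed before $\Phi$. Averaged over the whole grid, suitable features make the error exponentially small for every shift. By Theorem 1.1, no features make it zero for every shift.

## A Proof of Theorem 1.1

The three lemmas of Section 2 are proved in order, and are then combined through a minimax argument.

### A.1 Low-rank queries are simple

Ramsey's theorem has been used before to put oracle queries in canonical form [10]. The version needed here is the product Ramsey theorem [11]: given $I$, a size, and a number of colors, if $N$ is large then every coloring of $\prod_{i\in I}\binom{[N]}4$ is constant on $\prod_{i\in I}\binom{H_i}4$ for some sets $H_i$ of that size.

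*Proof of Lemma 2.1.* Set $\epsilon:=1/(12R)$.

**Step 1: homogeneous matrices.** Given a matrix $q$ without zero entries, color each quadruple $(u,u',v,v')$ by the sign of $q(u,v)$, and by whether
$$\left|\frac{q(u,v)\,q(u',v')}{q(u,v')\,q(u',v)}\right|$$
is above $1+\epsilon$, below $1/(1+\epsilon)$, or neither. The *order type* of the quadruple records, for each $i$, the ordering of $u_i,u'_i,v_i,v'_i$, including ties. Call $q$ *homogeneous* if the color is a function of the order type, and call this function its *scheme*.

There are finitely many schemes. Hence there is an $n_0\ge4$ such that any scheme realized on $[n_0]^I$ by a real matrix of rank at most $R$ is so realized on $[n]^I$ for every $n$.

Color each product of 4-sets by the table of colors of all quadruples drawn from it, for all $L$ matrices. Apply the product Ramsey theorem with size $n_0+3$, and delete the three largest elements of each $H_i$. In every coordinate, the values of a remaining quadruple can be padded to a 4-set using the deleted elements. Thus every $q_a$ is homogeneous on $\prod_iH_i$.

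Fix one of the resulting schemes. It specifies $\mathbb 1[q(u,v)>0]$ as a function $\psi$ of $\operatorname{sign}(u-v)$, and it remains to show that $\psi$ is $R$-simple. The colors and the vanishing of minors are first-order conditions on the entries. By the choice of $n_0$ and the compactness theorem, the scheme is realized by a matrix $q$ of rank at most $R$, indexed by $\mathbb Q^I\times\mathbb Q^I$, with nonzero entries in some ordered field. Call an element of this field *infinite* if it exceeds every integer.

Fix $S\subseteq I$, which may be assumed nonempty. Set all coordinates outside $S$ to zero, and work in $\mathbb Q^S$. Write $u<u'$ for strict inequality in every coordinate.

**Step 2: an equivalence with at most $R$ classes.** A *box* is a product of nonempty bounded open intervals with rational endpoints. Say that $v$ has *type* $\tau\in\{\pm\}^S$ for a box $U$ if $\operatorname{sign}(u-v)=\tau$ for all $u\in U$.

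Suppose $v$ and $v'$ each have a type for $U$. Then $\phi(u):=q(u,v)/q(u,v')$ has constant sign on $U$, and all quadruples $(u,u',v,v')$ with $u<u'$ in $U$ have the same order type. There are two possibilities.

- All these quadruples have the color "neither". Any two points of $U$ lie below a third, so any two values of $\phi$ on $U$ have ratio in $[1-3\epsilon,1+3\epsilon]$. In this case write $v\equiv_Uv'$.
- Otherwise, insert arbitrarily long chains between $u$ and $u'$. This shows that $\phi(u')/\phi(u)$ is infinite for all $u<u'$ in $U$, or that its reciprocal is infinite for all of them.

Thus $v\equiv_Uv'$ exactly when the ratios of values of $\phi$ are bounded by an integer, and so $\equiv_U$ is an equivalence relation. By homogeneity, whether it holds depends only on the two types and on $\operatorname{sign}(v-v')$.

There are at most $R$ classes. Otherwise, order $R+1$ inequivalent points $v^0,\dots,v^R$ so that $|q(\cdot,v^b)/q(\cdot,v^a)|$ increases by infinite factors whenever $a<b$; this is possible because that relation is transitive. Choose $u^0<\dots<u^R$ in $U$. In the expansion of $\det(q(u^a,v^b))_{a,b}$, swapping an inverted pair of a permutation multiplies the absolute value of its term by an infinite factor. The diagonal term therefore outweighs all the others together, which contradicts the rank bound.

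Points of the same type are equivalent. Indeed, if $v$ has type $\tau$, so do $v,v-\tau,\dots,v-R\tau$, and two of these are equivalent. Hence any two points of type $\tau$ whose difference has sign $\tau$ are equivalent. Any two points of type $\tau$ are related in this way to a common third point.

It follows that $\equiv_U$ induces an equivalence relation $\sim$ on $\{\pm\}^S$, which has at most $R$ classes and does not depend on $U$.

**Step 3: patterns between equivalent types.** Suppose $\tau\sim\tau'$, and let $\Delta$ be the set of coordinates where they differ. Call $\kappa\in\{-,0,+\}^S$ *intermediate* if it agrees with $\tau$ outside $\Delta$. This step shows that every intermediate $\kappa$ has $\psi(\kappa)=\psi(\tau)$, and that $\kappa\sim\tau$ if $\kappa$ has no zeros. Assume $\Delta\ne\emptyset$, since otherwise there is nothing to prove.

For $0\le a\le R+1$, define $v^a$ by $v^a_i:=-2a\tau_i$ for $i\in\Delta$, and $v^a_i:=-\tau_i$ otherwise. For $a\le R$, let $U_a$ be the box with unit sides whose center agrees with $v^a$ on $\Delta$ and is zero elsewhere. Let $U$ be the smallest box containing $U_0,\dots,U_R$; the point $v^{R+1}$ has type $\tau$ for $U$. For $a\le R$, put
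$$\phi_a(u):=\frac{q(u,v^a)}{q(u,v^{R+1})},\qquad U^{a,\kappa}:=\{u\in U:\operatorname{sign}(u-v^a)=\kappa\}.$$
When $\kappa$ is intermediate and has no zeros, $U^{a,\kappa}$ is a box. Moreover $U_b\subseteq U^{a,\tau}$ for $b<a$, and $U_b\subseteq U^{a,\tau'}$ for $b>a$. On each of these last two boxes, Step 2 shows that any two values of $\phi_a$ have ratio in $[1-3\epsilon,1+3\epsilon]$.

Choose a finite set $W_a\subseteq U_a$ which meets $U^{a,\kappa}$ for every intermediate $\kappa$, and which contains a pair $u<u'$ from $U^{a,\kappa}$ when $\kappa$ has no zeros. Let $w^a$ maximize $|\phi_a|$ on $W_a$, and rescale $\phi_a$ by a constant so that $\phi_a(w^a)=1$.

Suppose that every $W_a$ contains a point $\bar w^a$ with $\phi_a(\bar w^a)<1/2$, and consider the matrix
$$E_{ba}:=\phi_a(w^b)-\phi_a(\bar w^b),\qquad 0\le a,b\le R.$$
It arises from $q$ by selecting and scaling rows and columns and subtracting rows, so its rank is at most $R$. Its diagonal entries exceed $1/2$. For $b\neq a$, the points $w^b$ and $\bar w^b$ lie together in $U^{a,\tau}$ or in $U^{a,\tau'}$. That box also contains a point of $W_a$, where $|\phi_a|\le1$, so $|E_{ba}|\le6\epsilon=1/(2R)$. Thus $E$ is strictly diagonally dominant and has rank $R+1$, a contradiction.

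Consequently, for some $a$, all values of $\phi_a$ on $W_a$ lie in $[1/2,1]$. Since $q(\cdot,v^{R+1})$ has constant sign on $U$, the function $q(\cdot,v^a)$ has constant sign on $W_a$. This gives $\psi(\kappa)=\psi(\tau)$ for every intermediate $\kappa$. If $\kappa$ has no zeros, the pair $u<u'$ in $W_a\cap U^{a,\kappa}$ excludes the second possibility of Step 2, and so $\kappa\sim\tau$.

**Step 4: classes give cells.** In a class of $\sim$, choose $\tau,\tau'$ which differ on a largest set $\Delta$. By Step 3, the class contains every intermediate pattern without zeros. Suppose a member of the class differed from $\tau$ at some $i\notin\Delta$. Step 3, applied to $\tau$ and that member, would place $\tau$ with coordinate $i$ flipped in the class. This pattern differs from $\tau'$ on $\Delta\cup\{i\}$, contradicting maximality.

The class is therefore exactly the set of patterns with support $S$ in the cell $(S,S\setminus\Delta,\tau|_{S\setminus\Delta})$. By Step 3, $\psi$ is constant on this cell. There are at most $R$ classes, so $\psi$ is $R$-simple. □

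### A.2 Proof of lower bound

Two consequences of the definition will be used. First, fixing some positions of an $R$-simple function leaves an $R$-simple function of the others: add the fixed nonzero positions to $S$, and keep the cells consistent with the fixed values. Second, a uniformly random pattern with support $S$ falls in a cell whose fixed set has more than $r$ elements with probability at most $R2^{-r}$.

The next lemma shows that a piece, despite its low dimension, has a good chance of meeting any set which is not too small.

**Lemma A.1.** *If $V\subseteq J$ has density $\mu\ge2^{-r}$, then a piece meets $V$ with probability at least $1/6$.*

*Proof.* Let $\Xi$ be the fraction of $\zeta$ with $j(\zeta)\in V$, so that $\mathbb E\,\Xi=\mu$. For fixed $\zeta,\zeta'$, the coordinate pairs of $(j(\zeta),j(\zeta'))$ are independent, with uniform marginals and correlation $\varrho=\langle\zeta,\zeta'\rangle/r^2$.

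By two-function hypercontractivity [12, Chapter 10], when $\varrho\ge0$ two such strings fall in two prescribed sets of density $\mu$ with probability at most $\mu^{2/(1+\varrho)}$. When $\varrho<0$, negate the second string and the second set. In both cases,
$$\Pr[j(\zeta)\in V,\ j(\zeta')\in V]\le\mu^{2-2|\varrho|}\le\mu^24^{r|\varrho|}.$$
For uniform $\zeta,\zeta'$, the number $\varrho$ is an average of $r^2$ independent signs, so $\mathbb E\exp(\beta|\varrho|)\le2\exp(\beta^2/(2r^2))$. Taking $\beta=r\ln4$ gives $\mathbb E\,\Xi^2\le2\exp((\ln4)^2/2)\,\mu^2<6\mu^2$. Finally, $\Pr[\Xi>0]\ge(\mathbb E\,\Xi)^2/\mathbb E\,\Xi^2$. □

The main step is that a single query almost never notices the hidden instance. The argument is in the spirit of Clarkson–Shor sampling [13].

**Lemma A.2.** *Let $\lambda\ge1$, let $\psi$ be $R$-simple on $I_\lambda$, and draw $\omega$ from $\mathcal D_\lambda$. Let $\omega^\circ$ be $\omega$ with block $j^*$ set to zero. Then $\Pr[\psi(\omega)\ne\psi(\omega^\circ)]\le51rR^22^{-r}$.*

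*Proof.* Condition on $\eta$. For $\xi\in\{\pm\}^{I_\lambda}$ and $Y'\subseteq J$, let $\xi[Y']$ be the pattern which agrees with $\xi$ on the pointer and on the blocks in $Y'$, and is zero elsewhere. For $j\notin Y'$, let $\xi[Y',j]$ be the same pattern with $\eta$ placed in block $j$. Say that $j$ *flips* $Y'$ if $j\notin Y'$ and $\psi(\xi[Y',j])\ne\psi(\xi[Y'])$.

**An idealized experiment.** First let $\xi$ and $j\in J$ be uniform, and independent of each other and of the pieces. The claim is that
$$\Pr[j\text{ flips }Y]\le(4r+2+2R)2^{-r}.\tag{1}$$

Fix in advance the cells witnessing simplicity for $\psi$ and its restrictions. Let $S$ consist of the pointer and the blocks in $Y$. Among the cells of $\psi$ for $S$, consider the one containing $\xi[Y]$, and let $B$ be its fixed set. For $j\notin Y$, define $B_j\subseteq S$ in the same way, using the restriction of $\psi$ which fixes block $j$ to $\eta$.

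Let $V$ be the set of $j$ which flip $Y$ and have $|B|,|B_j|\le r$. Then
$$\Pr[j\text{ flips }Y]\le\Pr[j\in V]+2R2^{-r}.$$

Divide the pieces into $2r+1$ fixed groups of $4r$. Let $Y^i$ be the union of the pieces outside group $i$, and let $V_i$ be the set of $j$ which flip $Y^i$.

Suppose $V$ has density at least $(2r+1)2^{-r}$. For $j\in V$, the set $B\cup B_j$ meets at most $2r$ blocks. For each of these blocks, select a piece containing it. Some group $i$ has no selected piece, and then all these blocks belong to $Y^i$. By pigeonhole, a single $i$ works for a set of $j\in V$ having density at least $2^{-r}$ in $J$. For these $j$, constancy on cells gives
$$\psi(\xi[Y^i,j])=\psi(\xi[Y,j])\ne\psi(\xi[Y])=\psi(\xi[Y^i]).$$
So $V_i$ has density at least $2^{-r}$.

On the other hand, $V_i$ is disjoint from $Y$. Elements of $Y^i$ do not flip $Y^i$, by definition. If $j\in Y\setminus Y^i$, then $\xi[Y^i,j]$ and $\xi[Y^i]$ both have support within $S$ and agree with $\xi$ on $B$. They lie in one cell, so again $j$ does not flip $Y^i$.

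Thus, whenever $V$ has density at least $(2r+1)2^{-r}$, there is an $i$ such that $V_i$ has density at least $2^{-r}$ and every piece of group $i$ misses it. For each fixed $i$, the set $V_i$ is independent of the pieces of group $i$. By Lemma A.1, the event has probability at most $(2r+1)(5/6)^{4r}\le(2r+1)2^{-r}$. Hence $\Pr[j\in V]\le2(2r+1)2^{-r}$, which proves (1).

**The actual experiment.** Given the pieces, $j^*$ is uniform on at least half of $J$. Replacing $j$ by $j^*$ therefore at most doubles the bound (1).

It remains to give the pointer its true distribution. Condition on the pieces, on $j^*$, and on $\xi$ outside the pointer. As functions of the pointer signs, $\psi(\xi[Y])$ and $\psi(\xi[Y,j^*])$ are each constant on the parts of a partition into at most $R$ subcubes. The pointers for which they differ thus form a disjoint union of at most $R^2$ subcubes.

Under the true distribution, given fewer than $r$ other pointer signs, a sign takes either value with probability at most
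$$\frac{h/2+1}{h-r}=\frac12\Big(1+\frac1r\Big).$$
So a subcube fixing $c$ positions has probability at most $3\cdot2^{-\min\{c,r\}}\le3(2^{-c}+2^{-r})$. Summing over the subcubes and then averaging,
$$\Pr[\psi(\omega)\ne\psi(\omega^\circ)]\le6(4r+2+2R)2^{-r}+3R^22^{-r}\le51rR^22^{-r}.\qquad\square$$

Lemma 2.2 now follows by round elimination [14]. Safran [4] likewise removes one layer at a time, on raw inputs, by passing to a smaller instance on which the first layer has a fixed activation pattern.

*Proof of Lemma 2.2.* A protocol with no rounds succeeds under $\mathcal D_0$ with probability $1/2$. For $\lambda\ge1$, alter the protocol by answering its first round on $\omega^\circ$ instead of $\omega$. By Lemma A.2, this changes the output with probability at most $51MrR^22^{-r}$.

Now condition on $(\omega^\circ,j^*)$. The first round's answers are fixed, the pair $(\eta,y)$ still has distribution $\mathcal D_{\lambda-1}$, and every later query is an $R$-simple function of $\eta$. What remains is a $(\lambda-1,M,R)$-protocol, and induction completes the proof. □

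### A.3 Proof of upper bound

*Proof of Lemma 2.3.* Since $|z|=\sigma_{\rm R}(z)+\sigma_{\rm R}(-z)$, the map $T_\lambda$ is a linear function of one layer of $2|P|(d_{\lambda-1}+1)$ ReLUs. This linear function can be absorbed into the following layer, so $f$ has $l+1$ layers. The size bounds follow from $|P|=O(r^{14})$ and $d_\lambda\le(|P|+p)^\lambda$.

Let $A_0$ be the identity. Given $z\in\mathbb Z^{I_\lambda}$, with pointer part $z_P$ and blocks $z_j$, define $A_\lambda z:=(\alpha,Z_1,\dots,Z_p)$ by
$$Z_a:=\sum_{j\in J}j_a\,A_{\lambda-1}z_j,\qquad\alpha:=\Lambda z_P.$$
Here $\Lambda$ is a positive integer which bounds every $\|Z_a\|_\infty$ over all $z\in\{-N,\dots,N\}^{I_\lambda}$.

Suppose that such a $z$ has a pattern produced by $\mathcal D_\lambda$, with label $y$. Its pointer entries are nonzero integers, so $|\alpha_{abc}|\ge\|Z_a\|_\infty$, and therefore
$$|\alpha_{abc}\mathbf 1+Z_a|-|\alpha_{abc}|\mathbf 1=\operatorname{sign}(\alpha_{abc})\,Z_a.$$
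Summing over $P$,
$$T_\lambda(A_\lambda z)=2\sum_ae_aZ_a=2\sum_{j\in J}\langle e,j\rangle A_{\lambda-1}z_j=2\langle e,j^*\rangle A_{\lambda-1}z_{j^*}.$$
The last equality holds because $e\perp Y$ and the blocks outside $Y\cup\{j^*\}$ vanish.

The function $F_{\lambda-1}$ is positively homogeneous and $\langle e,j^*\rangle\ge1$. By induction, $F_\lambda(A_\lambda z)\ge1$ when $y=1$, and $F_\lambda(A_\lambda z)\le-1$ when $y=0$. Take $A:=A_l$. □

### A.4 Proof of Theorem 1.1

From now on, a *head* is any element of $\mathcal N(\sigma;2^k,l)$ on $\mathbb R^{2^k}$, for any $2^k$-sawtooth $\sigma$. By adding unused nodes and subdividing intervals, assume that all heads have the same graph and that each $\sigma$ has exactly $2^k$ pieces. Set $\delta:=2^{-k-1}$.

The proof first rules out exact classification by a majority vote of heads. The passage between majorities and distributions uses the minimax theorem and the dual VC dimension, as in Moran and Yehudayoff [15]. Two standard facts are needed.

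- If a class of sets has $W$ real parameters, and membership is decided by $T$ arithmetic operations and comparisons, then its VC dimension is $O(WT)$ [16].
- For a class of VC dimension at most $V$ and any distribution on a finite set, some sample of size $O(V\delta^{-2}\log(V/\delta))$ estimates every probability to within $\delta/2$. The size can be taken to depend only on $V$ and $\delta$ [17].

A head, including its $\sigma$, is described by $2^{O(k)}$ reals and evaluated in $2^{O(k)}$ operations. For any fixed labeling, the error sets of heads thus form a class of VC dimension $2^{O(k)}$. The same holds for the dual sets $\{g: g\text{ errs at }x\}$, which are parametrized by $\Phi(x)$ and the label of $x$. Let $K=2^{O(k)}$ be a sample size which suffices for both classes. It depends on neither $X$ nor $\Phi$.

*Proof of Theorem 1.1.* Set $R:=2^k+1$ and $M:=2\cdot4^kK$. Choose $r=O(k)$ with
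$$51\,lMrR^22^{-r}<1/2.\tag{2}$$
Take $N$ from Lemma 2.1, with $I:=I_l$ and $L:=lM2^{lM}$. Take $f$ and $A$ from Lemma 2.3, and let $X$ be a grid containing $A([N]^I)$. The dimension and the width of $f$ are $k^{O(l)}$.

Let $\Phi$ be given. Suppose, for contradiction, that for every $\theta\in X$ and every distribution on $X$, some head has error at most $1/2-\delta$ on the labels $\tilde f(x-\theta)$.

Heads induce only finitely many classifiers on $X$. By the minimax theorem, each $\theta$ has a finitely supported distribution over heads which errs at each $x\in X$ with probability at most $1/2-\delta$. By the choice of $K$, each $\theta$ then has $K$ heads whose majority vote is correct on all of $X$.

For $u,v\in[N]^I$, put $x=Au$ and $\theta=Av$, and evaluate this vote in $l$ rounds of tests. In round $\lambda$, for each node in layer $\lambda$ of each head, and each $i<2^k$, test whether the argument of $\sigma$ lies to the right of its $i$th interval. At each output node, also test for each $i$ whether the $i$th affine map of $\sigma$, applied to that argument, is at least $1/2$. There are at most $M$ tests per round, and the answers alone determine the vote.

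Consider a test together with any fixed sequence of answers to the earlier rounds. Assign to each earlier node the piece numbered one more than its count of positive answers, and replace $\sigma$ at that node by the corresponding affine map. When the answers are the true ones, this changes no value. The test now asks whether an affine function of $\Phi(Au)$, with coefficients depending only on $v$, is positive, or whether it is nonnegative.

Since $X$ is finite, a small change to the constant term makes this function nowhere zero, and positive exactly where the test succeeds. So the test has the form $\mathbb 1[q(u,v)>0]$, where $q$ has rank at most $R$ and no zero entries. Over all answer sequences, at most $L$ matrices occur.

Apply Lemma 2.1 to these matrices, and replace each test by its $R$-simple function. The result is an $(l,M,R)$-protocol which outputs $\tilde f(A(u-v))$ on the pattern $\operatorname{sign}(u-v)$, for all $u,v\in\prod_iH_i$. Every pattern has this form, because $|H_i|\ge2$. By Lemma 2.3, the protocol is always correct under $\mathcal D_l$. This contradicts Lemma 2.2 and (2).

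Hence there are a shift $\theta\in X$ and a distribution on $X$ under which every head has error greater than $1/2-\delta$. By the choice of $K$, some sample of $n=K$ points estimates all these errors to within $\delta/2$. On that sample, every head has error at least $1/2-2^{-k}$. □

## B Proof of Theorem 1.2

Theorem 1.2 is the combination of Lemmas 3.1 and 3.2.

### B.1 Separating alternating progressions

*Proof of Lemma 3.1.* For $x=\sum_{i\ge0}x_i2^i$ in binary, set $\Phi(x):=\sum_{i\ge0}x_i2^{-i-1}$. Suppose the common difference of the progression is $2^c$ times an odd number. Then all its points share the digits $x_0,\dots,x_{c-1}$, while $x_c$ alternates. Let $\phi_0$ be the contribution of the shared digits to $\Phi$. Then $\Phi(x)<\phi_0+2^{-c-1}$ exactly when $x_c=0$. The two finite classes are thus strictly separated by a threshold, which one ReLU node can implement with either orientation. □

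### B.2 Saving a layer on a known distribution

*Proof of Lemma 3.2.* Let $w_i$, for $i\le m$, be the first-layer weight vectors of $f$. Using quantiles, partition $\mathbb R$ for each $i$ into $O(m/\epsilon)$ single points and open intervals, so that $\langle w_i,x\rangle$ lies in any one of the open intervals with probability at most $\epsilon/m$. Let $\Phi(x)$ list $x$ itself and, for each $i$ and each part $U$ of the $i$th partition, the two numbers
$$\mathbb 1[\langle w_i,x\rangle\in U]\qquad\text{and}\qquad\langle w_i,x\rangle\,\mathbb 1[\langle w_i,x\rangle\in U].$$

Shifting by $\theta$ changes only biases. As a function of $\langle w_i,x\rangle$, the $i$th node of the shifted first layer is affine on every part, except possibly one open interval containing its kink. It therefore equals a linear function of $\Phi(x)$ with probability at least $1-\epsilon/m$. Substituting these linear functions into the later layers gives $g\in\mathcal N(\sigma_{\rm R};m,l)$, and a union bound over the first-layer nodes completes the proof. □
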